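# Continuity of the optimal map and convergence of domain decomposition for balanced and unbalanced transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain decomposition solves a large transport problem by repeatedly optimizing the plan on small cells. We study when this local strategy finds the global optimum, for smooth twisted costs and marginals with positive densities on Euclidean domains. Our criteria concern the solution of the individual problem and require no curvature condition on the cost.

Suppose that the domains are uniformly $c$-convex, the partitions overlap, and the optimal map from target to source is continuous. Then the balanced algorithm converges from every initial plan, and the number of iterations for a given accuracy stays bounded as the regularization $\varepsilon$ tends to zero. Suppose instead that the contact set of one target point is disconnected. Then there are non-optimal plans that are fixed by all sufficiently fine partitions, and from them the entropic algorithm needs at least $e^{\kappa/\varepsilon}$ iterations.

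The same two cases govern convergence from nearly optimal plans for the unregularized unbalanced algorithm with cell marginals restricted to their supports. For this algorithm we give a local enlargement of the supports that restores global convergence on overlapping partitions, whether or not the optimal map is continuous.

## 1 Introduction

### 1.1 Motivation

**Balanced and unbalanced transport.** Let $\mu$ and $\nu$ be probability measures on $X,Y\subset\mathbb R^d$, let $c$ be a cost function, and let $\lambda\in(0,\infty]$. We consider the minimization over $\pi\in\mathcal M_+(X\times Y)$ of

$$E(\pi):=\langle c,\pi\rangle+\lambda\,\mathrm{KL}(\mathrm P_X\pi\mid\mu)+\lambda\,\mathrm{KL}(\mathrm P_Y\pi\mid\nu).\tag{1.1}$$

For $\lambda<\infty$ this is unbalanced transport [8]. For $\lambda=\infty$ we read it as the Kantorovich problem on the set $\Pi(\mu,\nu)$ of couplings. Its entropic version has the score $E_\varepsilon(\pi):=\langle c,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi\mid\mu\otimes\nu)$.

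**Domain decomposition.** Benamou [1] proposed to cycle through several partitions of $X$ and to optimize the plan above each cell, keeping the marginals of that piece fixed. Without regularization, convergence is known for the quadratic cost [1, 2]. Bonafini and Schmitzer [3] proved linear convergence for $\varepsilon>0$ and any bounded cost, at a rate that degenerates exponentially in $1/\varepsilon$. They observed this slow rate on designed worst cases and expected much faster convergence on geometric problems. The freezing studied in [2, 15] is a different effect, which appears only as the cell size tends to zero.

Medina, Nguyen and Schmitzer [14] extended the method to entropic unbalanced transport and proved convergence on finite spaces. In their theorem a cell may create mass anywhere in $Y$. Their implementation saves memory by confining each cell to the current support of its $Y$-marginal [14, Section 4.1]. They expect this to be harmless near the optimum and confirm it numerically for the quadratic cost. They also expect other costs to pose no difficulty.

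Both the balanced method and the sparse unbalanced method are thus local searches. We ask on which problems they can be trusted.

**Local and global optimality.** Under the weak Ma–Trudinger–Wang (MTW) condition [11, 19] and on $c$-convex domains, locally $c$-convex functions are globally $c$-convex [18, 10]. Without this condition, Loeper [9] showed that some smooth marginals have discontinuous optimal maps. These results concern all marginals at once. They do not say what happens on a given problem whose cost violates the condition, as the Euclidean Hellinger–Kantorovich cost does [4, Proposition 10].

### 1.2 Outline

Our criteria use the reduced cost $g=c-\alpha^\dagger\oplus\beta^\dagger$, where $(\alpha^\dagger,\beta^\dagger)$ are the optimal potentials of the problem at hand. Section 2 fixes the setting. Throughout, the cost is smooth and twisted, the marginals have positive densities, and cell problems are solved exactly. For $\lambda<\infty$ we treat the sequential algorithm without regularization.

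**Convergence on regular problems.** Assume that each $g(\cdot,y)$ has a single local minimizer and that the partitions overlap. Then the balanced algorithm converges from every initial plan, uniformly in small $\varepsilon$. The sparse unbalanced algorithm converges from nearly optimal plans (Theorem 3.11). On uniformly $c$-convex domains the assumption on $g$ holds as soon as the optimal map from $Y$ to $X$ is continuous (Proposition 3.4). The main step is a comparison principle, by which a property of the optimal solution excludes all other locally optimal couplings, however rough or distant.

**Trapping on torn problems.** Assume that $g(\cdot,y)$ has several local minimizers for a non-null set of $y$. One disconnected zero set suffices for this. Then non-optimal fixed points accumulate at the optimum, for every $\lambda$ and all fine partitions. In the balanced case, entropy needs exponential time to remove them, and $\varepsilon$-scaling fails even after an exact warm start (Theorem 3.13).

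On uniformly $c$-convex domains, continuity of the optimal map is therefore equivalent to convergence, provided that no zero set of $g(\cdot,y)$ contains a non-trivial connected set (Corollary 3.14).

**Restoring convergence.** The creation of mass offers a remedy that balanced transport lacks. If each cell enlarges its support by a set computed from its own potential, the unbalanced algorithm with overlapping partitions converges on every problem. For convex $X$, the total volume of the added sets is asymptotically bounded independently of the partition (Theorem 3.15). Section 4 shows that regular and torn problems both occur for the Hellinger–Kantorovich cost on the unit square.

## 2 Background

### 2.1 Setting and notation

- $X$ and $Y$ are closures of bounded, connected Lipschitz domains in $\mathbb R^d$, $d\ge2$. The interior of $X$ is simply connected.
- $\mu$ and $\nu$ are probability measures with the same null sets as Lebesgue measure $\mathcal L$ on $X$ and $Y$, respectively.
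- The cost $c\ge0$ is $C^3$ near $X\times Y$ and *twisted*. That is, $\nabla_xc(x,\cdot)$ is injective on $Y$, $\nabla_yc(\cdot,y)$ is injective on $X$, and $\det\nabla^2_{xy}c\ne0$.
- $\mathrm P_X$ and $\mathrm P_Y$ are the marginal projections. We set $\mathrm{KL}(a\sigma\mid\sigma)=\int(a\log a-a+1)\,d\sigma$, and $\mathrm{KL}=\infty$ without absolute continuity. Convergence of measures is weak*.
- We write $\alpha^c(y):=\min_X(c(\cdot,y)-\alpha)$ and $\Delta(\pi):=E(\pi)-\min E$. By convention $e^{-s/0}=0$ for $s>0$.
- $B(x,r):=\{z\in X:|z-x|<r\}$. Local minimizers are taken relative to $X$. A point $x$ is an *$r$-local minimizer* of a function if it minimizes it on $B(x,r)$.

For $\alpha\in\mathcal C(X)$ put

$$L_r(\alpha):=\{(x,y)\in X\times Y: x\text{ is an $r$-local minimizer of }c(\cdot,y)-\alpha\}.$$

If $\alpha_n\to\alpha$ uniformly, then limits of points of $L_r(\alpha_n)$ belong to $L_r(\alpha)$.

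### 2.2 Optimal potentials

We recall duality, which holds for every continuous cost on compact metric spaces. See [20, Theorem 5.10] for $\lambda=\infty$, and [8, Section 4] or [4, Section 2] for $\lambda<\infty$.

**Proposition 2.1.** *The minimum of $E$ is attained. It equals the maximum of*

$$D(\alpha,\beta):=\lambda\int(1-e^{-\alpha/\lambda})\,d\mu+\lambda\int(1-e^{-\beta/\lambda})\,d\nu$$

*over continuous pairs with $\alpha\oplus\beta\le c$, where $D=\langle\alpha,\mu\rangle+\langle\beta,\nu\rangle$ if $\lambda=\infty$. There is a maximizer $(\alpha^\dagger,\beta^\dagger)$ whose components are $c$-transforms of each other. A plan $\pi$ and a feasible pair are both optimal if and only if $\pi$ is concentrated on $\{\alpha\oplus\beta=c\}$ and has the marginals $e^{-\alpha/\lambda}\mu$ and $e^{-\beta/\lambda}\nu$.*

**Lemma 2.2.**

1. *Let $\alpha$ be Lipschitz and $\mathrm P_X\pi\ll\mathcal L$. Assume that $x$ is a local minimizer of $c(\cdot,y)-\alpha$ for $\pi$-a.e. $(x,y)$. Then $\nabla\alpha(x)=\nabla_xc(x,y)$ holds $\pi$-a.e., and $\pi$ is determined by $\alpha$ and $\mathrm P_X\pi$.*
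2. *Let $\alpha$ be continuous and let $K\subset X$ be compact and non-empty. For a.e. $y$, the function $c(\cdot,y)-\alpha$ has a unique minimizer on $K$.*

*Proof.* The first item follows from Rademacher's theorem and the twist. For the second, $y\mapsto\min_K(c(\cdot,y)-\alpha)$ is Lipschitz. Where it is differentiable, its gradient equals $\nabla_yc(x,y)$ for every minimizer $x$. ∎

Hence the optimal plan $\pi^\dagger$ is unique. So is $\alpha^\dagger$, up to a constant if $\lambda=\infty$. We define the *reduced cost* and the *contact sets* by

$$g:=c-\alpha^\dagger\oplus\beta^\dagger\ge0,\qquad\Gamma_y:=\{x\in X:g(x,y)=0\}.$$

Each $\Gamma_y$ is non-empty, and $\Gamma_y=\{S(y)\}$ for a.e. $y$. We call $S:Y\to X$ the *optimal map*. If $\lambda=\infty$, then $S_\#\nu=\mu$, and $\Delta(\pi)=\langle g,\pi\rangle$ on $\Pi(\mu,\nu)$.

### 2.3 Domain decomposition

**Definition 2.3 (Partitions).** A *partition* $\mathcal J$ is a finite cover of $X$ by cells $X_J\subset X$ that are closures of disjoint, non-empty, connected open sets with null boundaries. We write $U_J$ for the interior of $X_J$ relative to $X$.

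A *family* is a list $\mathcal J_1,\dots,\mathcal J_m$ of partitions. Its *mesh* is the largest cell diameter. It has *overlap* $r>0$ if every ball $B(x,r)$, $x\in X$, is contained in some cell.

On a cube divided into basic cubes, the $2^d$ shifted partitions into blocks of $2^d$ basic cubes have positive overlap. The two staggered grids of [3, 14] do not. They satisfy the weaker condition

$$\Sigma:=X\setminus\bigcup\nolimits_JU_J\ \text{ lies in finitely many affine subspaces of codimension two.}\tag{2.1}$$

For a plan $\pi$, let $\pi_J$ be its restriction to $X_J\times Y$, and set $\nu_J:=\mathrm P_Y\pi_J$ and $\mu_J:=\mu|_{X_J}$. An *iteration* treats all cells of one partition. The partitions are used cyclically, and a pass through the family is a *cycle*. The iterates are denoted by $\pi^k$.

**Definition 2.4 (Balanced iteration [1, 3]).** Let $\lambda=\infty$ and $\varepsilon\ge0$. The map $\mathcal F^\varepsilon$ replaces each $\pi_J$ by the minimizer of $\langle c,\gamma\rangle+\varepsilon\,\mathrm{KL}(\gamma\mid\mu_J\otimes\nu)$ over $\gamma\in\Pi(\mu_J,\nu_J)$.

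**Definition 2.5 (Unbalanced iteration, after [14]).** Let $\lambda<\infty$. The cells are visited in a fixed order. For a Borel set $Y_J\subset Y$, the piece $\pi_J$ is replaced by the minimizer of $E(\pi-\pi_J+\gamma)$ over all $\gamma\ge0$ concentrated on $X_J\times Y_J$. The *sparse rule* is

$$Y_J=A_J:=\{d\nu_J/d\nu>0\}.$$

Unless stated otherwise, "the algorithm" uses $\varepsilon=0$ if $\lambda=\infty$, and the sparse rule if $\lambda<\infty$. A plan is *admissible* if $E(\pi)<\infty$ and $\mathrm P_Y\pi$ has the same null sets as $\nu$. For $\lambda=\infty$ this just means $\pi\in\Pi(\mu,\nu)$. A *fixed point* is a plan that solves all of its cell problems. The algorithm *converges* if $\Delta(\pi^k)\to0$, which implies $\pi^k\to\pi^\dagger$.

## 3 Domain decomposition on regular and torn problems

### 3.1 Formulation of the two cases

**Definition 3.1.** Problem (1.1) is *$r$-regular* if, for every $y\in Y$, any two $r$-local minimizers of $g(\cdot,y)$ are at distance less than $r$. It is *torn* if the set of $y$ for which $g(\cdot,y)$ has more than one local minimizer is not null.

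We first relate these notions to the optimal map. For the geometry of tears under curvature assumptions we refer to [7].

**Proposition 3.2.** *If some $\Gamma_{y_0}$ is disconnected, the problem is torn.*

*Proof.* Cover $\Gamma_{y_0}$ by two relatively open sets that both meet it and have disjoint closures. On their relative boundaries, $g(\cdot,y_0)$ is bounded below by a positive number. Hence every continuous function uniformly close to $g(\cdot,y_0)$ has a local minimizer in each of the two sets. This applies to $g(\cdot,y)$ for all $y$ near $y_0$. ∎

The next assumption is customary in regularity theory. We use it only where it is stated.

**Assumption 3.3 (Uniform $c$-convexity).** The boundary of $Y$ is $C^2$. The sets $\nabla_yc(X,y)$, $y\in Y$, and $\nabla_xc(x,Y)$, $x\in X$, are convex. There is $\kappa_0>0$ such that $n\cdot(q'-q)\ge\kappa_0|q'-q|^2$ whenever $q,q'$ belong to one of these sets and $n$ is an inner unit normal at $q$.

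We call $x$ *stationary* for $f$ if $f(z)\ge f(x)-o(|z-x|)$ for $z\in X$. A vector $v$ is an *inner normal* of $X$ at $x$ if $x$ is stationary for $z\mapsto v\cdot z$, and likewise for $Y$.

We also use Minty's parametrization [16], which was applied to general costs in [13]. Supergradients $p,p'$ of a $K$-semiconcave function at $x,x'$ satisfy $(p-p')\cdot(x-x')\le K|x-x'|^2$. Hence $\zeta:=(K+1)x-p$ and $\zeta':=(K+1)x'-p'$ satisfy

$$|x-x'|\le|\zeta-\zeta'|,\qquad|p-p'|\le(K+2)|\zeta-\zeta'|.\tag{3.1}$$

**Proposition 3.4.** *Let Assumption 3.3 hold and let $S$ have a continuous representative. Then, for every $y\in Y$, the only stationary point of $g(\cdot,y)$ is $S(y)$. In particular the problem is $r$-regular for every $r>0$.*

*Proof.* By continuity, $g(S(y),y)=0$ for all $y$, and $S(Y)=X$.

*Step 1: normal perturbations.* Let $v\ne0$ be a small inner normal of $X$ at $x$ and let $y_0\in Y$. Let $y_1$ be the solution near $y_0$ of $\nabla_xc(x,y_1)=\nabla_xc(x,y_0)+v$. We claim that $x$ is the only minimizer on $X$ of $c(\cdot,y_1)-c(\cdot,y_0)$.

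Use the coordinate $q=\nabla_yc(\cdot,y_0)$, in which $X$ is uniformly convex. The function equals $(y_1-y_0)\cdot q$ plus a remainder of $C^2$ norm $o(|v|)$. Its gradient at $q(x)$ is an inner normal of length at least $|v|/C$. Its increment from $q(x)$ to $q$ is therefore at least

$$\big(\kappa_0|v|/C-o(|v|)\big)\,|q-q(x)|^2.$$

This proves the claim, with a smallness condition that is uniform in $x$ and $y_0$. The same holds with the roles of $X$ and $Y$ exchanged.

*Step 2: the superdifferential of $\alpha^\dagger$.* Extend $\alpha^\dagger(x)=\min_Y(c(x,\cdot)-\beta^\dagger)$ by this formula to a neighbourhood of $X$. The extension is locally semiconcave. For $x\in X$, the set

$$P(x):=\{\nabla_xc(x,y):S(y)=x\}$$

is a non-empty compact subset of the convex superdifferential $\partial\alpha^\dagger(x)$. We show that it is relatively open, so that $P(x)=\partial\alpha^\dagger(x)$.

For $y'\in\mathbb R^d$ near $Y$, let $y$ be its nearest point in $Y$. Then $y-y'$ is an inner normal of $Y$ at $y$. Define $\xi=\xi(y')$ near $S(y)$, and then $p(y')$, by

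$$\nabla_yc(\xi,y)=\nabla_yc(S(y),y)+y-y',\qquad p(y'):=\nabla_xc(\xi,y).$$

The point $y$ minimizes $c(S(y),\cdot)-\beta^\dagger$ on $Y$. By Step 1 it therefore minimizes $c(\xi,\cdot)-\beta^\dagger$, and it is the only minimizer if $y'\notin Y$. In particular $p(y')\in\partial\alpha^\dagger(\xi)$.

Moreover, $\xi\in X$ forces $y'\in Y$. Indeed, suppose $y'\notin Y$ and $\xi=S(y'')$. Then $y''$ is also a minimizer, so $y''=y$. This gives $\xi=S(y)$ and hence $y'=y$, a contradiction.

Now let $S(y_0)=x$. On a small Euclidean ball around $y_0$, the map $y'\mapsto(\xi,p)$ is continuous. It is also injective, because $(\xi,p)$ determines $y$ and then $y'$. By (3.1), the map $y'\mapsto(K+1)\xi-p$ is injective too, so it is open by invariance of domain.

Let $\bar p\in\partial\alpha^\dagger(x)$ be close to $\nabla_xc(x,y_0)$. Then $(K+1)x-\bar p$ lies in the image of this map, and (3.1) gives $(x,\bar p)=(\xi(y'),p(y'))$ for some $y'$. Since $x\in X$, we have $y'\in Y$. Thus $\bar p\in P(x)$.

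*Step 3: stationary points.* Let $x$ be stationary for $g(\cdot,y)$ and put $p:=\nabla_xc(x,y)$. The tangent cone of $X$ at $x$ is closed and convex. For each $e$ in it, stationarity gives $p\cdot e\ge\min_{q\in\partial\alpha^\dagger(x)}q\cdot e$. By separation and Step 2, $p=q+v$ with $q\in P(x)$ and $v$ an inner normal.

Let $s$ be the largest number in $[0,1]$ with $q+sv\in P(x)$. Write $q+sv=\nabla_xc(x,y_0)$ with $S(y_0)=x$. Suppose $s<1$, so that $v\ne0$. By convexity, $q+(s+t)v=\nabla_xc(x,y_1)$ with $y_1\in Y$ for small $t>0$. By Step 1, $x$ is the only minimizer of

$$g(\cdot,y_1)=g(\cdot,y_0)+c(\cdot,y_1)-c(\cdot,y_0)+\text{const}.$$

So $S(y_1)=x$, contrary to the choice of $s$. Hence $p\in P(x)$, and the twist gives $S(y)=x$. ∎

### 3.2 Properties of the cell subproblems

We begin with the balanced case. The cell problems have unique solutions, by Lemma 2.2 if $\varepsilon=0$ and by strict convexity if $\varepsilon>0$.

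**Lemma 3.5.** *Let $\lambda=\infty$ and fix a partition. There is a function $\omega$ with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$ such that the following holds for all $\pi\in\Pi(\mu,\nu)$.*

1. *$E_\varepsilon(\mathcal F^\varepsilon\pi)\le\langle c,\mathcal F^0\pi\rangle+\omega(\varepsilon)\le\langle c,\pi\rangle+\omega(\varepsilon)$, and $E_\varepsilon(\mathcal F^\varepsilon\pi)\le E_\varepsilon(\pi)$.*
2. *If $\pi_n\to\pi$ in $\Pi(\mu,\nu)$ and $0\le\varepsilon_n\to0$, then $\mathcal F^{\varepsilon_n}\pi_n\to\mathcal F^0\pi$.*
3. *Each cell has a potential $\alpha_J$ with $\mathrm{Lip}\,\alpha_J\le\mathrm{Lip}\,c$ and the following property. Under $(\mathcal F^\varepsilon\pi)_J$ and for $s>0$, the conditional probability given $y$ of the event*
$$c(x,y)-\alpha_J(x)>\min_{X_J}\big(c(\cdot,y)-\alpha_J\big)+s$$
*is at most $C_se^{-s/(2\varepsilon)}$, where $C_s$ does not depend on $\pi$, $y$ or $\varepsilon$.*

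*Proof.* (1) Only the first inequality for $\varepsilon>0$ needs an argument. Cut the cells into pieces $Q$ by a grid of side $\varepsilon$. Above each piece, replace $\mathcal F^0\pi$ by the product coupling of its two marginals. This preserves the cell marginals and changes the cost by $O(\varepsilon)$. Above $Q$, the new density with respect to $\mu\otimes\nu$ is at most $1/\mu(Q)$. The entropy is thus at most the logarithm of the number of pieces. We may take $\omega(\varepsilon)=C\varepsilon\log(2+1/\varepsilon)$.

(2) Cell boundaries are $\mu$-null, so the cell marginals converge, and with them the optimal unregularized cell costs. By (1), each cluster point of $\mathcal F^{\varepsilon_n}\pi_n$ solves the unregularized cell problems of $\pi$.

(3) For $\varepsilon=0$, take a $c$-concave Kantorovich potential of the cell. For $\varepsilon>0$, the cell solution has the diagonal scaling form [3, Proposition 1]. Its conditional law given $y$ is proportional to $e^{(\alpha_J-c(\cdot,y))/\varepsilon}\mu_J$. Here $\alpha_J$ is a soft $c$-transform and so inherits the Lipschitz constant of $c$. Compare with a ball of radius $s/(4\,\mathrm{Lip}\,c)$ around a minimizer. By compactness, the $\mu_J$-mass of such balls is bounded below. ∎

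**Lemma 3.6.** *Let $\lambda=\infty$, let the family satisfy (2.1), and let $\pi\in\Pi(\mu,\nu)$ be a fixed point. There is a Lipschitz function $\alpha$ on $X$ such that $x$ minimizes $c(\cdot,y)-\alpha$ on $X_J$ whenever $(x,y)\in\operatorname{supp}\pi$ and $x\in U_J$. If the family has overlap $r$, then $\operatorname{supp}\pi\subset L_r(\alpha)$.*

*Proof.* Let $\alpha_J$ be the cell potentials. By Lemma 2.2, $\pi$ is induced by a map $T$, and the bounded field $v(x):=\nabla_xc(x,T(x))$ equals $\nabla\alpha_J$ a.e. on each cell. So $v$ is curl-free in the interior of $X$ away from $\Sigma$.

Cut-off functions that vanish within distance $t$ of $\Sigma$ can be chosen with gradients of $L^1$ norm $O(t)$. Hence $v$ is curl-free in the whole interior. By simple connectedness, $v=\nabla\alpha$ for a Lipschitz function $\alpha$. Finally, $\alpha-\alpha_J$ is constant on $X_J$ by connectedness. ∎

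We turn to $\lambda<\infty$. If $\nu(Y_J)=0$, the new cell plan is zero and we say that the cell is skipped.

**Lemma 3.7.** *Let $\lambda<\infty$, $E(\pi)<\infty$, $Y_J\supset A_J$ and $\nu(Y_J)>0$. The cell problem has a unique solution $\gamma$. Let $\pi'$ be the updated plan, with marginals $a\mu$ and $b\nu$. There is a function $\alpha_J$ with $\mathrm{Lip}\,\alpha_J\le\mathrm{Lip}\,c$ such that, with $\beta_J(y):=\min_{X_J}(c(\cdot,y)-\alpha_J)$:*

- *$a=e^{-\alpha_J/\lambda}$ a.e. on $X_J$;*
- *$b\ge e^{-\beta_J/\lambda}$ a.e. on $Y_J$, with equality $\mathrm P_Y\gamma$-a.e.;*
- *$\alpha_J\oplus\beta_J=c$ holds $\gamma$-a.e.*

*Moreover,*

$$E(\pi)-E(\pi')\ge\lambda\,\mathrm{KL}(\mathrm P_X\pi\mid a\mu)+\lambda\,\mathrm{KL}(\mathrm P_Y\pi\mid b\nu)+\langle c-\alpha_J\oplus\beta_J,\pi_J\rangle.\tag{3.2}$$

*Proof.* Existence follows by the direct method. The constraint passes to the limit because the marginal densities are uniformly integrable.

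Set $R:=c+\lambda\log a\oplus\lambda\log b$. Add small multiples of $\mu|_A\otimes\nu|_{A'}$ to $\gamma$, for $A\subset X_J$ and $A'\subset Y_J$. This shows that $a>0$ on $X_J$, $b>0$ on $Y_J$, and $R\ge0$ on $X_J\times Y_J$, almost everywhere. Multiplying $\gamma$ by $1+t\psi$ with $\psi$ bounded shows that $R=0$ holds $\gamma$-a.e.

Define the Lipschitz functions

$$\hat\beta(y):=\operatorname*{ess\,inf}_{X_J}\big(c(\cdot,y)+\lambda\log a\big),\qquad\alpha_J(x):=\min_Y\big(c(x,\cdot)-\hat\beta\big).$$

Then $-\lambda\log a\le\alpha_J$ a.e. on $X_J$, and $-\lambda\log b\le\hat\beta$ a.e. on $Y_J$, and $\alpha_J\oplus\hat\beta\le c$. As $R=0$ holds $\gamma$-a.e., all three are equalities $\gamma$-a.e. Since $a>0$, the first is an equality a.e. on $X_J$, and therefore $\hat\beta=\beta_J$. This proves the three items.

The marginals of $\gamma$ are unique by strict convexity, and then $\gamma$ is unique by Lemma 2.2. Finally, expanding both entropies around $a$ and $b$ shows that $E(\pi)-E(\pi')$ equals the two divergences in (3.2) plus $\langle R,\pi_J-\gamma\rangle$. Here $\langle R,\gamma\rangle=0$, and $R\ge c-\alpha_J\oplus\beta_J$ holds $\pi_J$-a.e. ∎

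For the update of cell $J$ in cycle $n$, let $\alpha_{n,J},\beta_{n,J}$ be these potentials and let $b_{n,J}$ be the density $b$. Let $b_n$ be the density of the $Y$-marginal at the end of cycle $n$.

**Proposition 3.8.** *Let $\lambda<\infty$, let the family have overlap $r$, and let $\pi^0$ be admissible. Use any sets $Y_J\supset A_J$. Every sequence of cycles $n\to\infty$ has a subsequence along which the following holds.*

1. *$\alpha_{n,J}$ and $\alpha_{n-1,J}$ converge uniformly on $X_J$ to the restriction of one function $\alpha$. Its Lipschitz constant is bounded in terms of $c$ and $X$.*
2. *All plans that occur in cycle $n$ converge to one plan $\pi$, with $\mathrm P_X\pi=e^{-\alpha/\lambda}\mu$ and $\operatorname{supp}\pi\subset L_r(\alpha)$.*
3. *$\min_Je^{-\beta_{n,J}/\lambda}\le b_n\le\max_Je^{-\beta_{n,J}/\lambda}$ a.e., and $b_{n,J}-b_n\to0$ in $L^1(\nu)$.*

*Furthermore, the following two conditions are equivalent, and they imply that the algorithm converges:*

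$$\text{(I)}\ \ \alpha\oplus\alpha^c=c\ \ \pi\text{-a.e.},\qquad\qquad\text{(II)}\ \ b_n\to e^{-\alpha^c/\lambda}\text{ in measure.}$$

*Proof.* By Lemma 3.7 the $Y$-density stays positive. So in each iteration, a.e. $y$ belongs to some $Y_J$. After the last such cell, the density at $y$ is at least $e^{-\beta_J(y)/\lambda}$, and later cells do not change it. After the last cell whose new marginal charges $y$, the density equals $e^{-\beta_J(y)/\lambda}$, and later cells cannot increase it. This gives the bounds in (3), with $J$ ranging over the cells that are not skipped.

The score decreases, so the masses are bounded and the decrements tend to zero. By (3.2) and Pinsker's inequality, the marginal densities that occur in cycles $n-1$ and $n$ differ by $o(1)$ in $L^1$. This completes (3).

Right after the update of $J$, the $X$-density on $X_J$ is zero or has a uniformly Lipschitz logarithm. Along a subsequence it converges uniformly, either to zero or to a positive function. The limits for cycles $n-1$ and $n$ coincide, and the limits for different cells agree on $U_J\cap U_{J'}$. The sets $U_J$ cover the connected set $X$, so either all limits vanish or none does. In the first case, the lower bound in (3) would give $b_n\to\infty$ uniformly, contradicting the mass bound. This proves (1).

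Pass to a subsequence along which all plans in cycle $n$ converge. Each limit has $X$-marginal $e^{-\alpha/\lambda}\mu$, so the restrictions to cells converge as well. Put $\beta_J(y):=\min_{X_J}(c(\cdot,y)-\alpha)$. The limits before and after the update of $J$ agree outside $X_J\times Y$. On $X_J\times Y$, both are concentrated on $\{\alpha\oplus\beta_J=c\}$, by (3.2) and Lemma 3.7 respectively. By Lemma 2.2 they coincide. Together with the overlap this proves (2).

Let $\nu_{n,J}$, $J\in\mathcal J_m$, be the cell marginals at the end of cycle $n$. They sum to $b_n\nu$, and $b_n$ is bounded above and away from zero. Lemma 3.7 and (3) give

$$\sum_{J\in\mathcal J_m}\int\big|b_n-e^{-\beta_J/\lambda}\big|\,d\nu_{n,J}\to0.$$

Condition (I) says that $\sum_J\int|e^{-\beta_J/\lambda}-e^{-\alpha^c/\lambda}|\,d\nu_{n,J}\to0$. It is therefore equivalent to $\int|b_n-e^{-\alpha^c/\lambda}|\,b_n\,d\nu\to0$, which is (II).

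If both conditions hold, $\pi$ is optimal by Proposition 2.1. The scores at the ends of the selected cycles tend to $E(\pi)$ by bounded convergence. Monotonicity gives $\Delta(\pi^k)\to0$. ∎

### 3.3 Convergence on regular problems

The next result is the core of the article. It compares two potentials on a superlevel set of their difference, an idea that goes back to Aleksandrov and to McCann [12]. Related comparison arguments appear in [19] for classical and globally $c$-convex solutions, and in [6] for convex solutions. Here the competitor is only locally optimal, and the cost is arbitrary.

**Proposition 3.9 (Comparison principle).** *Let the balanced problem be $r$-regular. Let $\pi\in\Pi(\mu,\nu)$ and let $\alpha$ be Lipschitz with $\operatorname{supp}\pi\subset L_r(\alpha)$. Then $\alpha-\alpha^\dagger$ is constant and $\pi=\pi^\dagger$.*

*Proof.* Put $w:=\alpha^\dagger-\alpha$. Since $c(\cdot,y)-\alpha=g(\cdot,y)+w+\beta^\dagger(y)$, each $(x,y)\in\operatorname{supp}\pi$ satisfies

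$$g(z,y)+w(z)\ge g(x,y)+w(x)\qquad\text{for all }z\in B(x,r).\tag{3.3}$$

If in addition $x$ maximizes $w$, then (3.3) shows that $x$ is an $r$-local minimizer of $g(\cdot,y)$. The points of $\Gamma_y$ are $r$-local minimizers too, so regularity gives $\Gamma_y\subset B(x,r)$.

By compactness there is $t<\max w$ such that $\Gamma_y\subset B(x,r)$ for all $(x,y)\in\operatorname{supp}\pi$ with $w(x)>t$. Taking $z=S(y)$ in (3.3), we obtain

$$w(S(y))\ge w(x)+g(x,y)\qquad\text{for $\pi$-a.e. }(x,y)\text{ with }w(x)>t.\tag{3.4}$$

Consequently, $\pi$-a.e.,

$$\big(w(S(y))-t\big)_+\ \ge\ \big(w(x)-t\big)_++g(x,y)\,\mathbf 1_{\{w(x)>t\}}.$$

Under $\pi$, both $x$ and $S(y)$ have law $\mu$. Integrating the inequality shows that $g=0$ holds $\pi$-a.e. on $\{w>t\}\times Y$.

By Lemma 2.2, $\nabla\alpha^\dagger=\nabla\alpha$ a.e. on $\{w>t\}$. So $(w-t)_+$ has zero gradient and is constant on $X$. The constant is positive, hence $\{w>t\}=X$. Therefore $w$ is constant and $\langle g,\pi\rangle=0$. ∎

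**Lemma 3.10.** *Let $\lambda\in(0,\infty]$ and let the problem be $r$-regular. Let $\alpha$ be continuous with $\operatorname{osc}(\alpha-\alpha^\dagger)$ small enough. Then, for every $y$, any two $r$-local minimizers of $c(\cdot,y)-\alpha$ are at distance less than $r$. In particular all of them are global minimizers.*

*Proof.* Otherwise, a limit of counterexamples gives two $r$-local minimizers of some $g(\cdot,y)$ at distance at least $r$. ∎

**Theorem 3.11.** *Let the family have overlap $r$.*

1. *Let $\lambda=\infty$ and let the problem be $r$-regular. For every $\delta>0$ there are $k_0\in\mathbb N$ and $\varepsilon_0>0$ such that*
$$E_\varepsilon(\pi^k)\le\min E+\delta\qquad\text{for all }\pi^0\in\Pi(\mu,\nu),\ \ \varepsilon\in[0,\varepsilon_0],\ \ k\ge k_0.$$
*In particular, the unregularized algorithm converges from every coupling.*
2. *Let $\lambda<\infty$ and let the problem be $r$-regular. There is $\delta>0$ such that the algorithm converges from every admissible plan with $\Delta(\pi^0)\le\delta$.*
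3. *Let the balanced problem for $(\mu,\nu)$ be $r$-regular. There is $\lambda_0<\infty$ such that, for all $\lambda\ge\lambda_0$, the algorithm converges from every admissible plan.*

*Proof.* (1) Let $\mathcal G$ be the map of one unregularized cycle. By Lemma 3.5 it is continuous on the compact set $\Pi(\mu,\nu)$. If $\langle c,\mathcal G\pi\rangle=\langle c,\pi\rangle$, then $\pi$ is a fixed point, because cell solutions are unique. Lemma 3.6 and Proposition 3.9 then give $\pi=\pi^\dagger$.

This applies to each cluster point of an orbit of $\mathcal G$. Hence $\Delta(\mathcal G^n\pi)$ decreases to zero for every $\pi$, and it does so uniformly by Dini's theorem.

Choose $n$ with $\sup_\pi\Delta(\mathcal G^n\pi)\le\delta/3$. By Lemma 3.5(2) and compactness, the entropic iterates satisfy $\Delta(\pi^{nm})\le2\delta/3$ for all $\pi^0$ and all small $\varepsilon$. Lemma 3.5(1) gives the claim with $k_0=nm+1$.

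(2) Otherwise there are non-convergent runs whose initial gaps tend to zero. Proposition 3.8 provides limit pairs $(\pi_j,\alpha_j)$ that violate (I). By lower semicontinuity $\Delta(\pi_j)\to0$, so $e^{-\alpha_j/\lambda}\mu\to e^{-\alpha^\dagger/\lambda}\mu$. The $\alpha_j$ are uniformly Lipschitz, hence $\alpha_j\to\alpha^\dagger$ uniformly. Since $\operatorname{supp}\pi_j\subset L_r(\alpha_j)$, Lemma 3.10 gives (I) for large $j$, a contradiction.

(3) Otherwise there are finite $\lambda_j\to\infty$ and limit pairs $(\pi_j,\alpha_j)$ that violate (I). By Proposition 3.8, the logarithms of both marginal densities of $\pi_j$ have oscillation $O(1/\lambda_j)$.

Normalize $\pi_j$ to mass one and subtract a constant from $\alpha_j$. A subsequence converges to a pair $(\pi,\alpha)$ with $\pi\in\Pi(\mu,\nu)$ and $\operatorname{supp}\pi\subset L_r(\alpha)$. By Proposition 3.9, $\alpha$ is the optimal balanced potential. Lemma 3.10 for the balanced problem again gives (I) for large $j$. ∎

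For smoother solutions, two staggered grids suffice.

**Proposition 3.12.** *Let $\lambda=\infty$, let $X$ be convex, and let Assumption 3.3 hold. Assume that $S:Y\to X$ is a $C^1$ diffeomorphism up to the boundary. Then the conclusion of Theorem 3.11(1) holds for every family that satisfies (2.1).*

*Proof.* By the preceding proof it suffices to show that each fixed point $\pi$ is optimal. Put $T:=S^{-1}$. Differentiating $\nabla_xg(x,T(x))=0$ gives $\nabla^2_xg(x,T(x))=-\nabla^2_{xy}c\,DT$. This matrix is invertible and positive semidefinite. So there is $\kappa>0$ with $g(x,y)\ge\kappa|x-S(y)|^2$ whenever $x$ is near $S(y)$.

We use the following observation. Let $f$ be continuous on a ball of $X$. Suppose that at each point outside $\Sigma$ it is touched from below, locally, by a $C^2$ function with Hessian at least $-\sigma I$. Then $f+\sigma|\cdot|^2/2$ is convex along the segments that miss $\Sigma$. These segments are dense, so the function is convex.

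Take $\alpha$ from Lemma 3.6 and put $w:=\alpha^\dagger-\alpha$. For $z\notin\Sigma$, choose $y_z$ with $(z,y_z)\in\operatorname{supp}\pi$. Then $-c(\cdot,y_z)$ plus a constant touches $-\alpha$ from below at $z$. Hence $\alpha$ is semiconcave. By approximation, $\nabla_xc(x,y)$ is a supergradient of $\alpha$ at $x$ for every $(x,y)\in\operatorname{supp}\pi$.

If such an $x$ maximizes $w$, it is stationary for $g(\cdot,y)$. Then $y=T(x)$ by Proposition 3.4. By compactness, the part of $\operatorname{supp}\pi$ above a small neighbourhood of $\arg\max w$ is as close to the graph of $T$ as we wish.

Let $(x,y)\in\operatorname{supp}\pi$ with $w(x)>t$, where $t$ is close to $\max w$. Then $S(y)$ lies in a small ball around $x$, and $y_z$ is close to $y$ throughout this ball. At such $z$, the function $f:=c(\cdot,y)-\alpha$ is touched from below by $c(\cdot,y)-c(\cdot,y_z)$ plus a constant, whose Hessian is at least $-\kappa I$.

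Since $x$ is stationary for $f$, the observation gives $f(S(y))\ge f(x)-\kappa|x-S(y)|^2/2$. This yields (3.4) with $g/2$ in place of $g$. The rest of the proof of Proposition 3.9 applies unchanged. ∎

### 3.4 Trapping on torn problems

**Theorem 3.13.** *Let $\lambda\in(0,\infty]$ and let the problem be torn. There is $h>0$ with the following properties.*

1. *For every $\delta>0$ there is an admissible plan $\tilde\pi$ with $0<\Delta(\tilde\pi)\le\delta$ that is a fixed point for every family of mesh at most $h$.*

*Now let $\lambda=\infty$ and fix a family of mesh at most $h$.*

2. *For each plan $\tilde\pi$ constructed in (1) there is $\kappa>0$ such that, for all small $\varepsilon>0$, the entropic iterates started at $\tilde\pi$ satisfy*
$$\Delta(\pi^k)\ge\tfrac12\Delta(\tilde\pi)\qquad\text{for all }k\le e^{\kappa/\varepsilon}.$$
3. *Let $\varepsilon_0>0$ be small enough and let $\pi^0$ be the exact minimizer of $E_{\varepsilon_0}$ on $\Pi(\mu,\nu)$. Let iteration $k$ use $\varepsilon_k$, where $\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$ and $\varepsilon_k\log k\to0$. Then $\inf_k\Delta(\pi^k)>0$.*

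*Proof. Step 1: a well.* Apply Lemma 2.2(2) to $X$ and to its intersections with closed rational balls. For a.e. $y$, all local minimizers of $g(\cdot,y)$ are strict and only one is global. As the problem is torn, some $g(\cdot,y_0)$ has a strict local minimizer $x_0$ with $g_0:=g(x_0,y_0)>0$.

Choose $h>0$ and $\theta\in(0,g_0]$ such that

$$g(\cdot,y_0)\ge g_0\ \text{ on }B(x_0,3h),\qquad g(\cdot,y_0)\ge g_0+5\theta\ \text{ on }B(x_0,3h)\setminus B(x_0,h).$$

Let $V\subset Y$ be a relatively open neighbourhood of $y_0$ such that $|g(x,y)-g(x,y_0)|\le\theta/2$ on $X\times V$. Then

$$g\ge g_0/2\qquad\text{on }B(x_0,h)\times V.\tag{3.5}$$

*Step 2: forcing mass into the well.* Let $\chi:X\to[0,1]$ be smooth, equal to $0$ on $B(x_0,2h)$ and to $1$ outside $B(x_0,3h)$. For a Borel set $G\subset V$ put

$$\tilde c(x,y):=c(x,y)+M\chi(x)\mathbf 1_G(y),\qquad M:=g_0+5\theta.$$

Lifting $y$ to $(y,\mathbf 1_G(y))$ makes this cost continuous, so Proposition 2.1 applies. Let $(\tilde\alpha,\tilde\beta)$ be its optimal potentials, with $\tilde\alpha(x_0)=\alpha^\dagger(x_0)$ if $\lambda=\infty$.

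We claim that $\tilde\alpha\to\alpha^\dagger$ uniformly as $\nu(G)\to0$. The functions $\tilde\alpha$ are uniformly Lipschitz, and both potentials are uniformly bounded. For $\lambda<\infty$ the latter holds because $\tilde\alpha\oplus\tilde\beta$ is bounded and the two optimal marginals have equal mass. Since $\tilde c\ge c$, we have $D(\tilde\alpha,\tilde\beta)\ge D(\alpha^\dagger,\beta^\dagger)$. Also $\tilde\beta=\tilde\alpha^c$ outside $G$. So each limit $\alpha$ of $\tilde\alpha$ gives a dual maximizer $(\alpha,\alpha^c)$, and the claim follows from uniqueness.

From now on let $\nu(G)$ be so small that $\|\tilde\alpha-\alpha^\dagger\|_\infty\le\theta/2$. Then $\hat g:=c-\tilde\alpha\oplus\beta^\dagger$ satisfies

$$|\hat g(x,y)-g(x,y_0)|\le\theta\qquad\text{on }X\times V.\tag{3.6}$$

For $y\in G$, the function $\hat g(\cdot,y)+M\chi$ is at most $g_0+\theta$ at $x_0$. It is at least $g_0+4\theta$ outside $B(x_0,h)$. Hence every $\tilde c$-optimal plan $\tilde\pi$ satisfies

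$$x\in B(x_0,h)\ \text{ and }\ \hat g(x,y)\le g_0+\theta\qquad\text{for $\tilde\pi$-a.e. }(x,y)\in X\times G.\tag{3.7}$$

*Step 3: proof of (1).* Consider a cell of diameter at most $h$. By (3.7), either its $Y$-marginal under $\tilde\pi$ does not charge $G$, or $\chi$ vanishes on the cell. In both cases $\tilde c=c$ almost everywhere for each competitor of finite score in the cell problem. Since $\tilde\pi$ is globally optimal for $\tilde c$, it solves the cell problem for $c$. Thus it is a fixed point, and it is admissible by Proposition 2.1.

If $\nu(G)>0$, then $\tilde\pi$ is not optimal, by (3.5) and (3.7). Comparison with $\pi^\dagger$ gives $\Delta(\tilde\pi)\le M\,\mathrm P_Y\pi^\dagger(G)$, which can be made smaller than $\delta$.

*Step 4: an almost invariant set.* Let $\lambda=\infty$, and allow $G=\emptyset$. Let $N$ be the total number of cells in the family. Put

$$\eta:=\frac\theta{N+1},\qquad\ell_j:=g_0+2\theta+j\eta\quad(0\le j\le N+1).$$

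For $y\in V$, one of the $N+1$ intervals $(\ell_j,\ell_{j+1}]$ contains none of the $N$ numbers $\min_{X_J}\hat g(\cdot,y)$. Let $j(y)$ be the first such index, and define the Borel set

$$Z:=\{(x,y)\in B(x_0,h)\times V:\ \hat g(x,y)\le\ell_{j(y)+1}\}.$$

For every cell $X_J$ and all $x,x'\in X_J$ we have

$$(x,y)\in Z\ \text{ and }\ \hat g(x',y)\le\min_{X_J}\hat g(\cdot,y)+\eta\quad\Longrightarrow\quad(x',y)\in Z.\tag{3.8}$$

Indeed, the minimum is at most $\ell_{j(y)+1}$, hence at most $\ell_{j(y)}$. So $\hat g(x',y)\le\ell_{j(y)+1}\le g_0+3\theta$. Moreover $x'\in B(x_0,2h)$, and $\hat g(\cdot,y)\ge g_0+4\theta$ on $B(x_0,3h)\setminus B(x_0,h)$ by (3.6). Thus $x'\in B(x_0,h)$.

*Step 5: the leak in one iteration.* We claim that there is $\delta_0>0$ with the following property. If $\pi\in\Pi(\mu,\nu)$ and

$$0\le\varepsilon\le\delta_0,\qquad\langle\tilde c,\pi\rangle\le\min_{\Pi(\mu,\nu)}\langle\tilde c,\cdot\rangle+\delta_0,\tag{3.9}$$

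then all cell potentials of $\mathcal F^\varepsilon\pi$ satisfy $\operatorname{osc}_{X_J}(\alpha_J-\tilde\alpha)\le\eta/2$.

If not, take counterexamples $\pi_n,\varepsilon_n$ for a fixed cell $J$, with $\delta_0\to0$ and $\pi_n\to\hat\pi$. The functional $\langle\tilde c,\cdot\rangle$ is continuous on $\Pi(\mu,\nu)$, as one sees by approximating $\mathbf 1_G$ in $L^1(\nu)$ by continuous functions. So $\hat\pi$ is $\tilde c$-optimal, and it is a fixed point by Step 3. Lemma 3.5(2) gives $\mathcal F^{\varepsilon_n}\pi_n\to\hat\pi$.

Up to constants and a subsequence, the potentials of $J$ converge uniformly to some $\alpha_\infty$. By Lemma 3.5(3), $x$ minimizes $c(\cdot,y)-\alpha_\infty$ on $X_J$ for $\hat\pi_J$-a.e. $(x,y)$. By $\tilde c$-optimality and (3.7), $x$ is also a local minimizer of $c(\cdot,y)-\tilde\alpha$. By Lemma 2.2, $\alpha_\infty-\tilde\alpha$ is constant on $X_J$. This contradiction proves the claim.

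Assume (3.9). Draw $(x,y)$ from $\pi$ and let $X_J$ be the cell that contains $x$. Draw $x'$ from the conditional law of $(\mathcal F^\varepsilon\pi)_J$ given $y$. The iteration preserves $\nu_J$, so $(x',y)$ has law $\mathcal F^\varepsilon\pi$.

By the claim and Lemma 3.5(3) with $s=\eta/2$, the inequality in (3.8) fails with conditional probability at most $Ce^{-\eta/(4\varepsilon)}$. Put $\kappa:=\eta/16$ and decrease $\delta_0$ so that this is at most $e^{-2\kappa/\varepsilon}$. Then, for every Borel set $A\subset Y$,

$$(\mathcal F^\varepsilon\pi)\big(Z\cap(X\times A)\big)\ge\big(1-e^{-2\kappa/\varepsilon}\big)\,\pi\big(Z\cap(X\times A)\big).\tag{3.10}$$

*Step 6: proof of (2).* By (3.7), $\tilde\pi((X\times G)\setminus Z)=0$. By Lemma 3.5(1), $\langle c,\pi^k\rangle\le\langle c,\tilde\pi\rangle+\omega(\varepsilon)$ for all $k$. We show by induction on $k\le e^{\kappa/\varepsilon}$ that

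$$\pi^k\big((X\times G)\setminus Z\big)\le k\,e^{-2\kappa/\varepsilon}.$$

This bound implies $\langle\tilde c-c,\pi^k\rangle\le Me^{-\kappa/\varepsilon}$. For small $\varepsilon$, the plan $\pi^k$ therefore satisfies (3.9), and (3.10) with $A=G$ gives the bound for $k+1$. Finally,

$$\langle c,\pi^k\rangle\ge\langle\tilde c,\pi^k\rangle-Me^{-\kappa/\varepsilon}\ge\langle c,\tilde\pi\rangle-Me^{-\kappa/\varepsilon}.$$

*Step 7: proof of (3).* Take $G=\emptyset$, so that $\tilde c=c$. The numbers $E_{\varepsilon_k}(\pi^k)$ do not increase, and $E_{\varepsilon_0}(\pi^0)\le\min E+\omega(\varepsilon_0)$. So (3.9) holds at every iteration if $\varepsilon_0$ is small.

By (3.6), $Z$ contains a neighbourhood of $(x_0,y_0)$. The plan $\pi^0$ has a positive density with respect to $\mu\otimes\nu$, hence $\pi^0(Z)>0$. By (3.5) and (3.10),

$$\Delta(\pi^k)=\langle g,\pi^k\rangle\ge\frac{g_0}2\,\pi^0(Z)\prod_{j\ge1}\big(1-e^{-2\kappa/\varepsilon_j}\big).$$

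The product is positive because $\varepsilon_j\log j\to0$. ∎

Since $\min E_\varepsilon\to\min E$, part (2) also bounds the entropic suboptimality from below. The logarithmic threshold in part (3) parallels the one for simulated annealing [5]. The plans in part (1) are also fixed by the parallel updates of [14] under the sparse rule, since these form convex combinations of old and new cell plans.

**Corollary 3.14.** *Let $\lambda\in(0,\infty]$ and let Assumption 3.3 hold. Assume that no contact set $\Gamma_y$ contains a connected set with more than one point. Then the following are equivalent.*

- *(a) The optimal map $S$ has a continuous representative.*
- *(b) For every family with positive overlap there is $\delta>0$ such that the algorithm converges from every admissible plan with $\Delta(\pi^0)\le\delta$.*

*If $\lambda=\infty$, they are also equivalent to:*

- *(c) For every family with positive overlap, the algorithm converges from every coupling.*

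*Proof.* By Proposition 3.4 and Theorem 3.11, (a) implies (b), and it implies (c) if $\lambda=\infty$.

If all $\Gamma_y$ are singletons, then $S$ has a closed graph and is continuous. So if (a) fails, some $\Gamma_y$ has several points, and it is disconnected by assumption. Proposition 3.2 and Theorem 3.13(1) then exclude (b) and (c). Families with small mesh and positive overlap exist: pull back shifted cubical grids from the convex body $\nabla_yc(X,y)$. ∎

### 3.5 A sparse unbalanced algorithm without traps

The trapped mass in Theorem 3.13 would have to cross a barrier to reach its optimal position. In unbalanced transport it can instead be destroyed and created again, provided that the correct cell is allowed to create it. We let each cell select these targets from its own potential. The idea is related to Schmitzer's shielding neighbourhoods [17], which certify global optimality of a sparse discrete balanced problem that is solved as a whole.

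Let the family have overlap $2r$, and let $\alpha_J$ be the potential from the previous update of cell $J$. Define

$$N_J:=\{y\in Y:\ \text{some minimizer $x$ of }c(\cdot,y)-\alpha_J\text{ on }X_J\text{ satisfies }B(x,r)\subset X_J\}.$$

Put $N_J:=\emptyset$ if the cell has no potential yet. The *completed rule* is $Y_J:=A_J\cup N_J$.

**Theorem 3.15.** *Let $\lambda<\infty$ and let the family have overlap $2r$. With the completed rule, the algorithm converges from every admissible plan, for all $c,\mu,\nu$ as in Section 2.1. If $X$ is convex, the sets $N_{n,J}$ used in cycle $n$ satisfy*

$$\limsup_{n\to\infty}\sum_{J\in\mathcal J_i}\mathcal L(N_{n,J})\le C\qquad(i=1,\dots,m),$$

*where $C$ depends only on $c$, $X$ and $Y$.*

*Proof.* Take a subsequence and a limit $\alpha$ as in Proposition 3.8. For a.e. $y$, the function $c(\cdot,y)-\alpha$ has a unique minimizer $x$ on $X$. Choose a cell with $B(x,2r)\subset X_J$. For large $n$, the minimizers of $c(\cdot,y)-\alpha_{n-1,J}$ on $X_J$ lie in $B(x,r)$, so $y\in N_{n,J}$. Lemma 3.7 gives

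$$b_{n,J}(y)\ge e^{-\beta_{n,J}(y)/\lambda}\longrightarrow e^{-\alpha^c(y)/\lambda}.$$

Thus $\liminf_n\max_Jb_{n,J}\ge e^{-\alpha^c/\lambda}$ a.e. By Proposition 3.8(3), $\max_Jb_{n,J}-b_n\to0$ in $L^1(\nu)$, and $\limsup_nb_n\le e^{-\alpha^c/\lambda}$ a.e. So (II) holds and the algorithm converges. Every limit $\alpha$ then equals $\alpha^\dagger$, so $\alpha_{n,J}\to\alpha^\dagger$ along the full sequence.

If $y\in N_{n,J}$ for infinitely many $n$, then $g(\cdot,y)$ has an $r$-local minimizer in $U_J$. The sets $U_J$ of one partition are disjoint. By the reverse Fatou lemma, the upper limit in the statement is at most

$$\int_Y\#\{x:(x,y)\in L_r(\alpha^\dagger)\}\,dy.$$

Let $X$ be convex. Then $\alpha^\dagger$ is $K$-semiconcave on $X$ with $K=\max\|\nabla_x^2c\|$. For $(x,y)\in L_r(\alpha^\dagger)$, the vector $p=\nabla_xc(x,y)$ is a supergradient of $\alpha^\dagger$ at $x$ relative to $X$. The map $(x,y)\mapsto(x,p)$ is bi-Lipschitz on $X\times Y$.

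By (3.1), $L_r(\alpha^\dagger)$ is therefore a Lipschitz image of a compact subset of $\mathbb R^d$. The Lipschitz constant and the diameter of that subset are bounded in terms of $c$, $X$ and $Y$. The area formula, applied to the $y$-component of this parametrization, bounds the integral. ∎

## 4 Examples

We take $X=Y=[0,1]^2$ and the Hellinger–Kantorovich cost [8],

$$c(x,y)=\ell(|x-y|),\qquad\ell(s)=-2\log\cos s.$$

It is smooth and twisted because $\sqrt2<\pi/2$.

**Regular problems.** If $\nu=\mu$, then $g=c$, and $g(\cdot,y)$ has the single local minimizer $y$. For fixed $\mu$, the balanced potential $\alpha^\dagger$ depends continuously on the target measure, up to constants. This follows from the Arzelà–Ascoli theorem and uniqueness, and it holds for singular limit targets as well. By Lemma 3.10, for each $r$ the balanced problem is $r$-regular for all $\nu$ in a weak* neighbourhood of $\mu$. Theorem 3.11 applies to these problems although the cost violates the MTW condition.

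**Torn problems.** We use Loeper's two-point construction [9]. Let $\bar y$ be the centre of the square and let $x_\pm:=\bar y\pm te_1$ with $t=1/4$. Put

$$\beta_0(y):=\min_\pm c(x_\pm,y)-\ell(t),\qquad\alpha_0(x):=\min_Y\big(c(x,\cdot)-\beta_0\big).$$

The function $c(\cdot,\bar y)-\alpha_0$ is non-negative. It vanishes at $x$ exactly when $\bar y$ minimizes $c(x,\cdot)-\beta_0$. This is the case for $x=x_\pm$, and the first-order condition confines all zeros to the segment $[x_-,x_+]$. The midpoint is not a zero, because for small $s\ne0$

$$c(\bar y,\bar y+se_2)-\beta_0(\bar y+se_2)=\Big(1-\frac{\tan t}t\Big)s^2+O(s^4)<0.$$

So the zero set is disconnected.

Let $\mu$ be uniform, and let $\nu_0$ be its image under a measurable selection of minimizers of $c(x,\cdot)-\beta_0$. Then $\alpha_0$ is the optimal potential for $(\mu,\nu_0)$. Let $\nu$ have a smooth positive density and be weak* close to $\nu_0$. Then $\alpha^\dagger$ is uniformly close to $\alpha_0$, up to a constant. The proof of Proposition 3.2 shows that the balanced problem for $(\mu,\nu)$ is torn.

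By Theorem 3.13, a dependence on $1/\varepsilon$ of the exponential order found in [3] thus occurs for a smooth, strictly convex function of the distance, smooth positive densities, and all sufficiently fine staggered grids.

For $\lambda<\infty$, replace the marginals by the normalizations of $e^{\alpha^\dagger/\lambda}\mu$ and $e^{\beta^\dagger/\lambda}\nu$. By Proposition 2.1, the new optimal potentials are $(\alpha^\dagger+s,\beta^\dagger-s)$ for a suitable constant $s$. The reduced cost is unchanged, so the unbalanced problem is torn as well.

**The quadratic cost.** For $c=|x-y|^2$ and convex $X$, each $g(\cdot,y)$ is convex, so no problem is torn. This agrees with the success of the sparse implementation reported in [14].

**Conclusion.** On uniformly $c$-convex domains, domain decomposition with overlapping partitions succeeds when all contact sets are points, globally in the balanced case and near the optimum in the sparse unbalanced case. On fine partitions it can be trapped as soon as one contact set is disconnected. We have not settled the remaining case, in which all contact sets are connected and some are not points. The constants in Theorem 3.11 come from compactness and depend on the partitions, and we have not treated discretized marginals. The completed rule removes the traps in the unbalanced case, and its practical performance remains to be tested.
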